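# A Short Convergence Proof for Decentralized Training with Difference Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for decentralized training usually track two processes: the descent of the averaged model, and the disagreement among the local models. Compression adds a third, because the compression noise depends on the disagreement and also feeds it. We ask: *does the disagreement have to be tracked over time at all?*

For the difference compression algorithm DCD-PSGD of Tang, Gan, Zhang, Zhang and Liu (2018), it does not. The algorithm is stochastic gradient descent on a penalized objective, and the gradient of that objective bounds the disagreement at every point. A convex combination of two ordinary descent inequalities then gives the $O(1/\sqrt{nT})$ rate for $n$ nodes and $T$ iterations. The proof covers the whole original range of compression levels and steplengths. It recovers the original constants, apart from one coefficient that is false as printed and a start-up term that we need only for very short runs. We also show that the companion theorem on extrapolation compression is false.

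## 1 Introduction

In decentralized training each node talks only to its neighbors, and in compressed training it sends only a noisy encoding of each message. Tang et al. [1] combined the two in the algorithm DCD-PSGD. Their main theorem, [1, Theorem 1 and Corollary 2], says that the combination keeps the linear speedup of centralized training.

Their proof uses seven lemmas. It expands the iterates in powers of the mixing matrix and estimates the resulting convolutions. It then repeats the expansion in an eigenbasis and solves coupled inequalities for the noise, the disagreement and the gradients. We replace all of this by one pointwise lemma and one telescoping sum.

**Problem Formulation.** The $n\ge2$ nodes minimize
$$
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi),\qquad x\in\mathbb R^N .
$$
The functions need not be convex. All nodes start at the same point $x_1$, and $\Delta:=f(x_1)-\inf f$ is finite.

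**Summary of Technical Contributions.** We prove the DCD-PSGD theorem (Theorem 1) and its rate (Corollary 2) under the hypotheses of [1]. The proof has no recursion for the disagreement and no powers of the mixing matrix. Its only outside tool is the quadratic bound for a function with Lipschitz gradient. Section A contains the whole convergence argument, and Section B converts the result to the constants and steplength of [1].

The statements of [1] cannot be proved exactly as printed. Section C gives a counterexample for each of the following points.

- One coefficient in [1, Theorem 1] has the wrong power of the steplength. We correct it.
- The $1/T$ term of [1, Corollary 2] hides a dependence on $n$. We display it.
- The guarantee for the second algorithm, ECD-PSGD [1, Theorem 3 and Corollary 4], fails on a quadratic.

One further difference comes from our method. For runs shorter than $1/(\gamma L)$, where $\gamma$ is the steplength and $L$ the smoothness constant, Theorem 1 carries an extra term independent of $T$. Corollary 2 holds for every $T$ without it.

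**Definitions and notations**

- The columns of $X\in\mathbb R^{N\times n}$ are the local models $x^{(i)}$.
- For matrices, $\langle X,Y\rangle=\frac1n\operatorname{tr}(X^\top Y)$ and $\|X\|^2=\langle X,X\rangle$. A vector $x$ is identified with $x\mathbf 1^\top$, which has the same norm.
- $\overline X=X\mathbf 1/n$ and $X^\perp=X-\overline X$. Thus $\|X\|^2=\|\overline X\|^2+\|X^\perp\|^2$.
- $g(X)=[\nabla f_1(x^{(1)}),\dots,\nabla f_n(x^{(n)})]$, and $\overline g(X)$ is the mean of its columns.
- The mixing matrix $W$ has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$, and
$$
\rho=\max\{|\lambda_2|,|\lambda_n|\},\qquad p=1-\rho,\qquad \mu=1-\lambda_n,\qquad \nu=\min\{1,1+\lambda_n\}.
$$

## 2 Related work

**Decentralized stochastic gradient descent.** The descent argument for nonconvex SGD is due to Ghadimi and Lan [2], and Lian et al. [3] apply it to the averaged model. Our inequality (8) is that standard step. The usual companion to it is a recursion for the disagreement, as in Koloskova et al. [4] and the recent refinement of Takezawa et al. [5].

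**Penalized objectives.** Yuan, Ling and Yin [6] view decentralized gradient descent as gradient descent on a penalized objective. Zeng and Yin [7] treat the nonconvex case, and Jiang et al. [8] use this view with stochastic gradients. It is known from [6, 7] that the stationary points reached by the method are nearly in consensus. Lemma 3(a) below is a version of this fact that holds at every point.

**Compression.** The closest works are those of Zhang, Liu, Zhu and Bentley [9], for exact gradients, and Zhang, Fang, Liu and Zhu [10], for stochastic gradients. Both assume bounded gradients. We take from them the observation that the compressed message is a gradient step for the penalized objective, so that descent of this objective controls the compression noise.

The proof in [9] has three parts: penalized descent, an expansion of the disagreement over the whole history, and descent of the average. Our simplification is that the first part already controls the disagreement. This removes the second part, and the bounded gradient assumption with it.

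Koloskova et al. [11] analyze a different compressed method, CHOCO-SGD, and report that ECD-PSGD often diverges in experiments.

## 3 Preliminary: difference compression (DCD-PSGD)

Let $G_t$ have columns $\nabla F_i(x_t^{(i)};\xi_t^{(i)})$. Each node computes the change that uncompressed decentralized SGD would make. It compresses this change, applies it, and sends it to its neighbors. In matrix form,
$$
Z_t=X_tW-\gamma G_t-X_t,\qquad X_{t+1}=X_t+\mathbf C(Z_t),\qquad X_1=x_1\mathbf 1^\top. \tag{1}
$$

The penalized objective and its gradient, for our inner product, are
$$
\Phi(X)=\frac1n\sum_{i=1}^n f_i(x^{(i)})+\frac1{2\gamma}\langle X,X(I-W)\rangle,\qquad
H(X)=g(X)+\frac1\gamma X(I-W). \tag{2}
$$
Hence $Z_t=-\gamma\big(H(X_t)+G_t-g(X_t)\big)$ is a stochastic gradient step for $\Phi$. The column mean of $H(X)$ is $\overline g(X)$.

## 4 Convergence of difference compression

**Assumption 1.**

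1. **Smoothness:** Every $\nabla f_i$ is $L$-Lipschitz.
2. **Mixing:** $W$ is symmetric and doubly stochastic, and $\rho<1$.
3. **Variance:** The stochastic gradients are unbiased, and for all $i$ and $x$,
$$
\mathbb E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2,\qquad \frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2 .
$$
4. **Compression:** $\mathbf C$ acts column by column, $\mathbb E\,\mathbf C(Z)=Z$, and $\mathbb E\|\mathbf C(Z)-Z\|^2\le\alpha^2\|Z\|^2$.
5. **Independence:** Sampling and compression use fresh, independent randomness at each node and iteration.

This is the setting of [1], except that we need the bound on the compression error only in expectation. As in [1], put
$$
D_2=2\alpha^2\left(\frac{2\mu^2(1+2\alpha^2)}{(1-\rho)^2-4\mu^2\alpha^2}+1\right),\qquad
D_1=\frac{D_2}{1-\rho^2}+\frac1{(1-\rho)^2}.
$$

**Theorem 1.** *Let Assumption 1 hold, with $4\mu^2\alpha^2<(1-\rho)^2$ and $3D_1L^2\gamma^2<1$. Put*
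$$
K=\frac{4D_1L^2\gamma^2}{1-3D_1L^2\gamma^2},\qquad \tau=\frac{\gamma LD_2}{n}.
$$
*Then for every $T\ge1$,*
$$
\begin{aligned}
&\sum_{t=1}^T\Big((1-3K-3\tau)\,\mathbb E\|\nabla f(\overline X_t)\|^2+(1-L\gamma)\,\mathbb E\|\overline g(X_t)\|^2\Big)\\
&\qquad\le\frac{2\Delta}{\gamma}+\frac{L\gamma T\sigma^2}{n}+(\tau+K)T\sigma^2+3KT\zeta^2+R,
\end{aligned}\tag{3}
$$
*where $R=0$ if $\gamma LT\ge1$, and $R=(K+\tau)\zeta^2/(1-\rho-\gamma L)$ otherwise.*

The inequality printed in [1] is (3) with a slightly larger $K$, with $R=0$, and with $\gamma^2LD_2/2$ in place of $\tau$. Section C shows that no coefficient of order $\gamma^2$ can replace $\tau$.

The term $R$ occurs only when $\gamma LT<1$. In that case $2\Delta/(\gamma T)\ge2L\Delta\ge\|\nabla f(x_1)\|^2$, so even without $R$ the bound would promise no smaller a gradient than the initial one.

**Corollary 2.** *Let Assumption 1 hold with $4\mu^2\alpha^2<(1-\rho)^2$, and take the steplength of [1],*
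$$
\gamma=\Big(6\sqrt{D_1}L+6\sqrt{D_2L}+\sigma\sqrt{T/n}+\zeta^{2/3}T^{1/3}\Big)^{-1}.
$$
*Then for every $T\ge1$,*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\overline X_t)\|^2\lesssim\frac{\sigma}{\sqrt{nT}}+\frac{\zeta^{2/3}}{T^{2/3}}+\frac{n+\sqrt{D_1}}{T}, \tag{4}
$$
*where the implied constant depends only on $\Delta$, $L$ and $\rho$.*

The last term is written as $1/T$ in [1], although its dependence on $n$ and $D_1$ appears in the proof there.

**Linear speedup.** For $\sigma>0$ and large $T$, the first term of (4) dominates. It is the rate of centralized SGD with $n$ samples per step.

**Comparison with the usual proof.** The usual route bounds $\|Z_t\|$ by the disagreement plus $\gamma\|G_t\|$. This charges a term of order $\gamma\alpha^2\zeta^2/n$ at every iteration. When $\sigma=0$, it gives only $T^{-1/3}$ for the steplength above. Shortening the disagreement recursion along that route would therefore not prove (4). In our proof, a single quantity controls both the disagreement and the compression noise, and it cancels.

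## 5 Conclusion

The convergence of DCD-PSGD follows from the descent of one potential, $(1-\varepsilon)f(\overline X)+\varepsilon\Phi(X)$. The first part sees only the averaged noise, which gives the linear speedup. The second part sees all of the noise, but a small weight $\varepsilon$ is enough to pay for disagreement and compression.

## References

[1] H. Tang, S. Gan, C. Zhang, T. Zhang, J. Liu. Communication compression for decentralized training. NeurIPS, 2018. arXiv:1803.06443.

[2] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

[3] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, J. Liu. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. NeurIPS, 2017. arXiv:1705.09056.

[4] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020. arXiv:2003.10422.

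[5] Y. Takezawa, A. Koloskova, S. U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. ICML, 2026. arXiv:2606.09154.

[6] K. Yuan, Q. Ling, W. Yin. On the convergence of decentralized gradient descent. SIAM J. Optim., 2016. arXiv:1310.7063.

[7] J. Zeng, W. Yin. On nonconvex decentralized gradient descent. IEEE Trans. Signal Process., 2018. arXiv:1608.05766.

[8] Z. Jiang, A. Balu, C. Hegde, S. Sarkar. On consensus-optimality trade-offs in collaborative deep learning. arXiv:1805.12120.

[9] X. Zhang, J. Liu, Z. Zhu, E. S. Bentley. Communication-efficient network-distributed optimization with differential-coded compressors. arXiv:1912.03208.

[10] X. Zhang, M. Fang, J. Liu, Z. Zhu. Private and communication-efficient edge learning: A sparse differential Gaussian-masking distributed SGD approach. MobiHoc, 2020. arXiv:2001.03836.

[11] A. Koloskova, T. Lin, S. U. Stich, M. Jaggi. Decentralized deep learning with arbitrary communication compression. ICLR, 2020. arXiv:1907.09356.

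---

# Supplemental Materials: Proofs

**Proof organization.** Section A proves a convergence bound under weaker conditions than those of Theorem 1. Section B specializes it. Section C contains the counterexamples and is not used in the proofs.

**Notations.** We write $\mathbb E_t$ for expectation given everything before iteration $t$, and
$$
\ell=\gamma L,\qquad u=\frac{\ell}{p-\ell},\qquad \sigma_\alpha^2=(1+\alpha^2)\sigma^2 .
$$
Gradients grow at most linearly, so by induction all iterates have finite second moments.

## A General bound with compression noise

The first lemma concerns an arbitrary matrix $X$ and does not involve the algorithm.

**Lemma 3.** *Let Assumption 1 hold and $\ell<p$. Put $H=H(X)$ and $r=\langle H^\perp,H^\perp(I+W)\rangle^{1/2}$. Then*
$$
\text{(a)}\quad \|\nabla f(\overline X)-\overline g(X)\|\le L\|X^\perp\|\le u(\zeta+r),
\qquad
\text{(b)}\quad \Phi(X)\ge f(\overline X)-\frac{\gamma\zeta^2}{2(p-\ell)} .
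$$

*Proof.* We have $\|g(X)-g(\overline X)\|\le L\|X^\perp\|$ and $\|g(\overline X)^\perp\|\le\zeta$. The former gives the first inequality of (a).

On matrices with zero column mean, right multiplication by $W$ is self-adjoint with eigenvalues $\lambda\in[-\rho,\rho]$. So $I-W$ is invertible there, and (2) gives
$$
X^\perp=\gamma\big(H^\perp-g(X)^\perp\big)(I-W)^{-1}.
$$
Each such eigenvalue satisfies $1-\lambda\ge p$ and $(1-\lambda)^2(1+\lambda)=(1-\lambda)(1-\lambda^2)\ge p^2$. The latter implies $\|H^\perp(I-W)^{-1}\|\le r/p$. Therefore
$$
p\|X^\perp\|\le\gamma r+\gamma\|g(X)^\perp\|\le\gamma(r+\zeta)+\ell\|X^\perp\|,
$$
which proves (a).

For (b), smoothness at $\overline X$ gives
$$
\Phi(X)\ge f(\overline X)-\zeta\|X^\perp\|+\frac{p-\ell}{2\gamma}\|X^\perp\|^2 .
$$
Minimize the right side over $\|X^\perp\|$. ∎

**Theorem 4.** *Let Assumption 1 hold, and suppose that*
$$
\ell<p,\qquad \theta:=1-\frac{\ell+\alpha^2(\mu+\ell)}{\nu}>0 .
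$$
*Put $c=\frac87u^2+\frac{\ell\alpha^2}{n\nu}$ and $\varepsilon=\frac{c}{c+\theta}$. Then for every $T\ge1$,*
$$
\begin{aligned}
&\sum_{t=1}^T\Big((1-\varepsilon)\,\mathbb E\|\nabla f(\overline X_t)\|^2+(1-\ell)\,\mathbb E\|\overline g(X_t)\|^2\Big)\\
&\qquad\le\frac{2\Delta}\gamma+\Big(\frac\ell n+\varepsilon(\mu+\ell)\Big)T\sigma_\alpha^2+8(1-\varepsilon)u^2T\zeta^2+\frac{\varepsilon\zeta^2}{p-\ell}.
\end{aligned}\tag{5}
$$

*Proof.* Evaluate $g$, $H$ and $r$ at $X_t$, and put $e_t=\|\overline g\|^2+r^2$. Since $r^2\ge\nu\|H^\perp\|^2$ and $\nu\le1$, we have $\|H\|^2\le e_t/\nu$.

*The noise.* By (1) and (2),
$$
X_{t+1}=X_t-\gamma(H+\Xi_t),\qquad \Xi_t=G_t-g-\frac{\mathbf C(Z_t)-Z_t}{\gamma}. \tag{6}
$$
Given the past, the columns of $\Xi_t$ are independent and centered. The compression error is centered even given $G_t$, and $\mathbb E_t\|Z_t\|^2\le\gamma^2(\|H\|^2+\sigma^2)$. Hence
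$$
v_t:=\mathbb E_t\|\Xi_t\|^2\le\sigma_\alpha^2+\frac{\alpha^2}{\nu}e_t,\qquad \mathbb E_t\|\overline\Xi_t\|^2=\frac{v_t}{n}. \tag{7}
$$

*Descent of $f$.* The average moves by $-\gamma(\overline g+\overline\Xi_t)$. Use smoothness, then (7), Lemma 3(a) and $(\zeta+r)^2\le8\zeta^2+\frac87r^2$:
$$
\begin{aligned}
\frac2\gamma\,\mathbb E_t\big[f(\overline X_{t+1})-f(\overline X_t)\big]
&\le-2\langle\nabla f(\overline X_t),\overline g\rangle+\ell\|\overline g\|^2+\frac{\ell v_t}n\\
&=-\|\nabla f(\overline X_t)\|^2-(1-\ell)\|\overline g\|^2+\|\nabla f(\overline X_t)-\overline g\|^2+\frac{\ell v_t}n\\
&\le-\|\nabla f(\overline X_t)\|^2-(1-\ell)\|\overline g\|^2+c\,e_t+8u^2\zeta^2+\frac{\ell\sigma_\alpha^2}{n}.
\end{aligned}\tag{8}
$$

*Descent of $\Phi$.* Smoothness of the $f_i$ gives, for every $U$,
$$
\Phi(X_t+U)\le\Phi(X_t)+\langle H,U\rangle+\frac1{2\gamma}\langle U,U(I-W+\ell I)\rangle .
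$$
Take $U=-\gamma(H+\Xi_t)$. Use $\langle H,H(I+W)\rangle=\|\overline g\|^2+e_t$, then $\|H^\perp\|^2\le e_t/\nu$ and (7):
$$
\begin{aligned}
\frac2\gamma\,\mathbb E_t\big[\Phi(X_{t+1})-\Phi(X_t)\big]
&\le-\langle H,H(I+W)\rangle+\ell\|H\|^2+(\mu+\ell)v_t\\
&\le-(1-\ell)\|\overline g\|^2-\theta\,e_t+(\mu+\ell)\sigma_\alpha^2 .
\end{aligned}\tag{9}
$$

*Cancellation.* Add $1-\varepsilon$ times (8) to $\varepsilon$ times (9). Since $(1-\varepsilon)c=\varepsilon\theta$, the terms in $e_t$ cancel. Take expectations and sum over $t$. The potential $(1-\varepsilon)f(\overline X)+\varepsilon\Phi(X)$ starts at $f(x_1)$, and by Lemma 3(b) it is never below $\inf f-\frac{\varepsilon\gamma\zeta^2}{2(p-\ell)}$. This gives (5). ∎

## B Analysis of the constants and the steplength

**Proof of Theorem 1.** We compare the coefficients of (5) with those of (3). Put
$$
h=\frac\ell p,\qquad s=\frac{4\mu^2\alpha^2}{p^2}<1,\qquad q=\frac{\alpha^2\mu}{\nu}.
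$$
Each of $\mu$, $\nu$ and $\mu\nu$ is at least $p$, and $\mu+\nu\le2$. It follows that $q\le ps/4$ and $\alpha^2\le\alpha^2/\nu\le s/4$. Also
$$
D_2=2\alpha^2+\frac{s(1+2\alpha^2)}{1-s},\qquad p^2D_1\ge1+\frac{ps}{2(1-s)}\ge\frac1{1-2q}.
$$
The steplength condition therefore gives
$$
3h^2<1-2q,\qquad K\ge\frac{4h^2}{1-2q-3h^2}. \tag{10}
$$
In particular $h<3/5$. So $\ell<p$, $u=h/(1-h)$, and $\mu+\ell\le\mu(1+h)\le4\mu(1-h)$. Hence
$$
\theta\ge1-h-q(1+h)\ge(1-h)(1-s)>0, \tag{11}
$$
and Theorem 4 applies.

*The left side.* We have $\varepsilon\le\varepsilon_1+\varepsilon_2$, where
$$
\varepsilon_1=\frac{8u^2}{8u^2+7\theta},\qquad \varepsilon_2=\frac{\ell\alpha^2}{n\nu\theta}.
$$
By (11) and $(1+h)(1-h)^2\le1$,
$$
\frac{h^2}{\varepsilon_1}=h^2+\frac78\theta(1-h)^2\ge h^2+\frac78(1-h)^3-q\ge\frac{1-2q-3h^2}{2}.
$$
The last step is equivalent to $3-21h+(41-7h)h^2\ge0$, which holds because $41-7h>36.8$ and $21^2<12\cdot36.8$. Thus $\varepsilon_1\le K/2$ by (10). By (11), $\varepsilon_2\le\frac\ell n\cdot\frac s{1-s}\le\tau$. So $\varepsilon\le K+\tau$, and the left side of (5) is at least that of (3).

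*The coefficient of $T\sigma^2$.* We have $(1+\alpha^2)(\mu+\ell)=\mu+\nu(1-\theta)\le2$. We also have $(\mu+\ell)\varepsilon_2\le\frac\ell n\cdot\frac{4q}{1-s}$ and $4q\le s$. The coefficient in (5) is therefore at most
$$
\frac\ell n+2\varepsilon_1+\frac\ell n\Big(\alpha^2+\frac{s(1+\alpha^2)}{1-s}\Big)\le\frac\ell n+K+\tau .
$$

*The terms in $\zeta^2$.* Since $3(1-h)^2-2(1-3h^2)=(1-3h)^2\ge0$, (10) gives $8u^2\le3K$. Together with $\varepsilon\le K+\tau$, this proves (3) when $\ell T<1$.

If $\ell T\ge1$, the last two terms of (5) total at most $\big(8(1-\varepsilon)u^2+\varepsilon u\big)T\zeta^2$. There are two cases.

- If $u\ge1/8$, the bracket is at most $8u^2\le3K$.
- If $u<1/8$, then $\theta\ge1/2$ by (11), and $c\le u/7+h/4\le u/2$. So $\varepsilon\le u$, and the bracket is at most $9u^2\le9(9h/8)^2\le12h^2\le3K$. ∎

**Proof of Corollary 2.** This steplength satisfies the condition of Theorem 1 and has $h\le1/6$. Thus $\theta\ge1/2$, $u\lesssim\gamma$, $\varepsilon\le2c\le1/2$ and $\varepsilon\lesssim\gamma^2+\gamma/n$. So (5) gives
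$$
\frac1T\sum_{t=1}^T\mathbb E\big(\|\nabla f(\overline X_t)\|^2+\|\overline g(X_t)\|^2\big)\lesssim\Gamma+\frac{\gamma\zeta^2}{T},
\qquad \Gamma:=\frac1{\gamma T}+\frac{\gamma\sigma^2}{n}+\gamma^2(\sigma^2+\zeta^2). \tag{12}
$$
We have $D_2\le D_1$, $\gamma\sigma\le\sqrt{n/T}$ and $\gamma\zeta^{2/3}\le T^{-1/3}$. Hence $\Gamma$ is at most a constant times the right side of (4). If $\gamma T\ge1$, then $\gamma\zeta^2/T\le\gamma^2\zeta^2\le\Gamma$, and we are done.

If $\gamma T<1$, then $\gamma<1<\Gamma$, and it suffices to show that the average has not moved far. Summing (9) and using Lemma 3(b) and (7) gives $\sum_{t\le T}\mathbb Ev_t\lesssim1/\gamma+\zeta^2+T\sigma^2$. The $\overline\Xi_t$ are martingale differences, so (6) and (12) give, for $t\le T$,
$$
\mathbb E\|\overline X_t-x_1\|^2\le2\gamma^2T\sum_{k\le T}\mathbb E\|\overline g(X_k)\|^2+\frac{2\gamma^2}{n}\sum_{k\le T}\mathbb Ev_k\lesssim\Gamma .
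$$
Therefore $\mathbb E\|\nabla f(\overline X_t)\|^2\le4L\Delta+2L^2\,\mathbb E\|\overline X_t-x_1\|^2\lesssim\Gamma$. ∎

## C Why do the printed statements need correction?

In all three examples $N=1$, $x_1=0$ minimizes $f$, and $F_i(x;\xi)=f(x)+\xi x$ with a uniform random sign $\xi$. Thus $\Delta=\zeta=0$ and $\sigma=1$. All signs $\pm$ below are independent and uniform.

**The coefficient $\tau$ cannot be $O(\gamma^2)$.** Take $f(x)=x^2/2$ and $\mathbf C(z)=(1\pm\alpha)z$, for any admissible $\alpha>0$. Then $\nabla f(\overline X_t)=\overline g(X_t)=\overline X_t$ and $v_t\ge1+\alpha^2$. By (6),
$$
\mathbb E\overline X_{t+1}^2\ge(1-\gamma)^2\,\mathbb E\overline X_t^2+\frac{\gamma^2(1+\alpha^2)}n,
\qquad\text{so}\qquad
\liminf_{t\to\infty}\mathbb E\overline X_t^2\ge\frac{\gamma(1+\alpha^2)}{n(2-\gamma)} .
$$
Divide the printed inequality by $T$ and let $T\to\infty$. It would give $\gamma(1+\alpha^2)/n\le\gamma/n+O(\gamma^2)$, which is false for small $\gamma$. In [1], a factor $1/\gamma$ is lost when the noise bound is inserted into the descent lemma.

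**The last term of (4) must depend on $n$.** Take $f'(x)=(3x+|x|)/2$, $W=\mathbf 1\mathbf 1^\top/n$, no compression, and $T=n$. Then $L=2$ and the prescribed steplength is $\gamma=1/13$.

For $t\ge2$, each $x_t^{(i)}$ contains an independent summand $\pm\gamma$, so $\mathbb E|x_t^{(i)}|\ge\gamma$. The means $m_t=\mathbb E\overline X_t$ therefore satisfy
$$
m_2=0,\qquad m_{t+1}\le(1-3\gamma/2)m_t-\gamma^2/2\quad(t\ge2).
$$
For $t\ge8$ this gives $m_t\le-\gamma/6$, and so $\mathbb Ef'(\overline X_t)^2\ge m_t^2\ge\gamma^2/36$. But $\sigma/\sqrt{nT}+1/T=2/T$ tends to zero.

**Extrapolation compression does not have the claimed rate.** ECD-PSGD, as defined in [1, Section 4.2], starts from $\widetilde X_1=X_1$ and iterates
$$
X_{t+1}=\widetilde X_tW-\gamma G_t,\qquad
\widetilde X_t=\Big(1-\frac2t\Big)\widetilde X_{t-1}+\frac2t\,\mathbf C\Big(\big(1-\tfrac t2\big)X_{t-1}+\tfrac t2X_t\Big).
$$
Fix $n$ and $W$. Take $f(x)=x^2/2$ and $\mathbf C(z)=z\pm1$, which is unbiased with bounded variance, as required there. For $\gamma=(12/p+\sqrt{T/n})^{-1}$, [1, Theorem 3 and Corollary 4] assert that $\frac1T\sum_t\mathbb E\overline X_t^2=O(\log T/\sqrt T)$.

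Let $\omega_j$ be the mean of the $n$ compression signs at time $j$, and let $d_k$ be the column mean of $\widetilde X_k-X_k$. Then $d_k=(1-2/k)d_{k-1}+2\omega_k/k$, so
$$
d_k=\sum_{j=2}^k\frac{2(j-1)}{k(k-1)}\,\omega_j,\qquad
\overline X_{t+1}=\sum_{k=1}^t(1-\gamma)^{t-k}\big(d_k-\gamma\overline\xi_k\big).
$$
Let $2/\gamma\le t\le T$, which forces $t\ge24$. At least $t/8$ indices $j$ lie in $[t/4+1,\,t/2]$. For each of them, the coefficient of $\omega_j$ in $\overline X_{t+1}$ is at least
$$
\frac1{2t}\sum_{k=j}^t(1-\gamma)^{t-k}\ge\frac{1-e^{-1}}{2\gamma t}\ge\frac1{4\gamma t}.
$$
All the $\omega_j$ and $\overline\xi_k$ are independent with variance $1/n$, and $\gamma^2t\le n$. Hence
$$
\mathbb E\overline X_{t+1}^2\ge\frac1{128\,n\gamma^2t}\ge\frac1{128\,n^2}.
$$
Since $2/\gamma=O(\sqrt T)$, the average over $t\le T$ does not tend to zero. The proof in [1] treats $\widetilde X_t-X_t$ as centered given the past, whereas its conditional mean is $(1-2/t)(\widetilde X_{t-1}-X_{t-1})$.
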